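# Entropic Perturbation of a Redundant Formulation Solves Linear Programs in $O(\sqrt n\,\ln(n/\varepsilon))$ Newton Steps

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fang and Tsao solve a linear program by adding an entropy term of fixed weight and applying a Newton-type curved search to the resulting unconstrained dual. We show that this method attains the iteration bound of short-step interior-point methods if the program is first written redundantly. For a program with $m$ equations and $n$ variables in a Karmarkar-type normal form, we give an explicit equivalent program with $m+2$ equations and $O(n\ln(n/\varepsilon))$ variables. From a prescribed starting point, and in exact arithmetic, Newton's method on its entropic dual yields an $\varepsilon$-optimal solution in $O(\sqrt n\ln(n/\varepsilon))$ iterations. Either unit steps or exact line searches may be used, and no parameter is ever updated. The bound also holds for the curved search when its curvature coefficient and tolerances are small enough. The result for Newton's method extends to semidefinite programs.

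## 1 Introduction

Fang [12] and Fang and Tsao [13] proposed to solve a linear program by a single unconstrained minimization. An entropy term of weight $\mu$ is added to the objective, and the dual becomes a sum of exponentials plus a linear function. In [13] this dual is minimized by the CS-LPE algorithm, a version of the curved search of Ben-Tal, Melman and Zowe [1]. The algorithm converges globally, and one iteration costs about as much as an interior-point iteration. Whether the approach can compete therefore depends on the number of iterations, for which [13] offers experiments but no bound.

The behavior of the perturbed solution as $\mu\to0$ is now well understood [8, 20]. However, the global bounds for second-order methods on such duals [5, 11] grow like a power of $1/\mu$, and hence exponentially in the number of digits required. Polynomial bounds have been obtained by following a path, either with a barrier [4] or with a different smoothing [9].

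For Newton's method with a line search on one fixed convex function, the best bound for linear programming that we know is $O(nL)$, where $L$ is the input length. It concerns the multiplicative barrier of Iri and Imai [14, 19], which is defined only inside the feasible region. The $O(\sqrt nL)$ methods update a parameter [16, 17] or measure progress by a nonconvex potential [19, 21].

In this paper we obtain the $\sqrt n$ bound for the entropic approach with $\mu$ fixed. We change only the way the linear program is written, by three devices.

1. Every column is repeated at dyadic scales. The exponentials of the copies add up to a function that behaves like a logarithmic barrier.
2. The objective is moved into an equation whose slack is also repeated. The multiplier of this equation then acts as a clock, advancing by a factor $1+\Theta(1/\sqrt n)$ in each Newton step.
3. An equation that fixes one new variable is added. Under exact line searches its multiplier oscillates, and this keeps every step-length below 2.

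The first device uses the familiar approximation of powers by exponential sums [2, 18]. Our estimate of the distance from the path is the usual short-step estimate [16, 17]. Deza, Nematollahi and Terlaky [10] used redundant constraints to slow interior-point methods down, whereas redundancy has the opposite role here.

The result concerns the redundant formulation and a prescribed starting point. It gives no bound for CS-LPE on the program as originally written, and it does not improve the best bounds for linear programming by other methods, such as [15].

Section 2 gives the formulation, and Section 3 recovers an $\varepsilon$-optimal solution from it. Sections 4 and 5 analyze the iteration. Implementation issues and semidefinite programs are treated in Sections 6 and 7, followed by some remarks in Section 8.

## 2 A Redundant Formulation and Its Entropic Dual

Let $A$ be an $m\times n$ matrix of full row-rank, and consider

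**Program P:** Minimize $c^Tx$ subject to $Ax=b$, $x\ge0$.

Write $\mathbf 1$ for the vector of ones. We make the *Normal Form Assumption*:

$$A\mathbf 1=b,\qquad A^T\bar y=\mathbf 1\ \text{ for a known }\bar y,\qquad \|c\|_\infty\le1 .$$

Karmarkar's form, used in [12], satisfies it after scaling. Section 6 reduces standard form programs to it. Every feasible $x$ has $\mathbf 1^Tx=n$ and $|c^Tx|\le n$.

Fix $0<\varepsilon\le1/2$. Throughout, $\eta>0$ is a sufficiently small absolute constant. The constants in $O(\cdot)$ are absolute. They are independent of $\eta$, except in iteration counts and size bounds. For positive quantities, $a\asymp b$ means $a=O(b)$ and $b=O(a)$. The Euclidean norm is $|\cdot|$. Set

$$p=\frac{\sqrt n}{\eta^2},\qquad \kappa=pn,\qquad \tau_0=\frac1p,\qquad T=\frac n{\eta\varepsilon},\qquad \ell=\Big\lceil\log_2\frac{nT}\eta\Big\rceil .$$

Let $t_i=Te^{i/\sqrt p}$, where $i$ runs over the integers with $\tau_0/4\le t_i\le4T$. Define

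$$r_i=1+\ln(nt_i)+p\ln(eT/t_i),\qquad U(\tau)=\sum_i e^{\,r_i-1-p\tau/t_i},$$

$$q(\tau)=-\frac{\kappa}{U'(\tau)},\qquad W(\tau)=\frac{n\tau}{q(\tau)},\qquad K=\frac{W(\tau_0)}{2\eta^2}.$$

All these quantities depend only on $n$ and $\varepsilon$. The function $q$ is positive and increasing.

The new program has nonnegative variables $\xi^k\in R^n$ ($|k|\le\ell$), $z_i$ and $u$. In it, $x$ abbreviates $\sum_k2^k\xi^k$.

**Program Q:** Minimize $-\sum_ir_iz_i-(1+\ln K)u$

$$\text{subject to}\quad Ax=b,\qquad -c^Tx-\sum_i(p/t_i)z_i=-\kappa,\qquad u=K .$$

For a standard form program with columns $\hat a_j$, costs $\hat c_j$ and right-hand side $\hat b$, the approach of [13] minimizes

$$f(w)=\mu\sum_je^{(\hat a_j^Tw-\hat c_j)/\mu-1}-\hat b^Tw$$

and takes the $j$-th exponential as the $j$-th primal variable. We apply it to Program Q with $\mu=1$. Any other fixed $\mu$ gives the same Newton iteration, up to scaling, if the costs are multiplied by $\mu$.

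With multipliers $w=(y,\tau,v)\in R^{m+2}$, we obtain

$$f(w)=\sum_{j=1}^n\psi(s_j)-b^Ty+U(\tau)+\kappa\tau+K(e^v-v),\tag1$$

where

$$s=\tau c-A^Ty,\qquad \psi(t)=\sum_{|k|\le\ell}e^{-2^kt-1}.$$

The dual-to-primal conversion gives $x_j=-\psi'(s_j)$. From now on $x=x(s)$ denotes this vector. We also write $D=D(s)=\operatorname{diag}(\psi''(s_j))$ and $\|h\|_s=|D^{1/2}h|$.

We need four observations.

*Observation 1:* Program Q is equivalent to Program P. Every feasible point of P extends to a feasible point of Q, because $\kappa>n$. Minimizing over $z$ leaves a constant plus $R$ times the objective of P, where $R=\max_ir_it_i/p>0$. Program Q has $m+2$ equations and $O(n\ln(n/\varepsilon))$ variables. It has full row-rank, an interior feasible point and a bounded feasible domain, as assumed in [13].

*Observation 2:* Let $J=[2^{-\ell},2^\ell]$. For $t\in J$ and $i=1,2,3$,

$$t^i|\psi^{(i)}(t)|=e^{-1}\sum_{|k|\le\ell}(2^kt)^ie^{-2^kt}\asymp1 .\tag2$$

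Indeed, the sum over all integers $k$ is bounded uniformly in $t$, and one of the terms present has $2^kt\in(1/2,1]$. In particular $|\psi'''(t)|/\psi''(t)=O(1/t)$. This gives the following lemma.

**Lemma 1:** *For $s\in J^n$ we have $x_js_j\asymp1$, $D_{jj}s_j^2\asymp1$ and $\|s\|_s^2=O(n)$. If also $s+h\in J^n$ and $\|h\|_s$ is below a suitable absolute constant, then $D(s+h)=(1+O(\|h\|_s))D(s)$ in the semidefinite order. Consequently, by integration,*

$$\big|D^{-1/2}\big(x(s+h)-x(s)+Dh\big)\big|=O(\|h\|_s^2).$$

*Observation 3:* Let $\tau_0/2\le\tau\le3T$, and put $a_i=\tau/t_i$ and $\pi_i=e^{-p(a_i-1-\ln a_i)}$. Differentiation gives

$$|U^{(j)}(\tau)|=\kappa\,(T/\tau)^p(p/\tau)^{j-1}\sum_i\pi_ia_i^{\,j-1},\qquad j=1,2,3 .$$

The numbers $\nu_i=\sqrt p\ln a_i$ are spaced one apart, and one of them lies in $[-1,1]$. Since $e^t-1-t\ge\min(t^2,|t|)/3$, we have $\pi_i=O(e^{-|\nu_i|/3})$. Hence $\sum_i\pi_i\asymp1$. Moreover,

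$$|a_i-1|\le|a_i^2-1|\le2p^{-1/2}|\nu_i|e^{2|\nu_i|/\sqrt p},$$

so the sums for $j=1,2,3$ differ by $O(p^{-1/2})=O(\eta)$. We have proved the next lemma.

**Lemma 2:** *On $[\tau_0/2,3T]$ we have $q(\tau)\asymp(\tau/T)^p$. Both $(\ln q)'=-U''/U'$ and $-(\ln U'')'$ equal $(1+O(\eta))\,p/\tau$.*

For small $\eta$ it follows that

$$q(\tau_0)\le1/4,\qquad q(T/2)<1/2,\qquad q(2T)>1.1 .\tag3$$

Suppose $\tau\ge\tau_0$ and $q(\tau)\le1.1$. Then $q(\tau)=O(\tau/T)$, so $1/W=O(1/(nT))=O(\eta)$. Thus

$$W(\tau)\ge10,\qquad \tau^2U''(\tau)=(1+O(\eta))\,p^2W(\tau).\tag4$$

In particular $K\ge1$.

*Observation 4:* Since $b=A\mathbf 1$, we can rewrite (1) as

$$f=\sum_j(\psi(s_j)+s_j)+\big(U(\tau)+(\kappa-c^T\mathbf 1)\tau\big)+K(e^v-v)\ \ge\ \|s\|_1+|\tau|+|v| .\tag5$$

For negative arguments the inequality uses $\psi(t)\ge e^{2|t|-1}\ge2|t|$ and $U(\tau)\ge|U'(0)\tau|\ge4\kappa|\tau|$. The map $w\mapsto(s,\tau,v)$ is injective. Therefore $f$ has compact level sets and a positive definite Hessian.

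## 3 An ε-Optimal Solution

The vector $x=x(s)$ need not satisfy the equations of Program P. Let

$$\tilde x=x-DA^T(ADA^T)^{-1}(Ax-b),\qquad \rho=|D^{-1/2}(x-\tilde x)| .$$

Then $A\tilde x=b$, and $\rho$ is the minimum of $|D^{-1/2}(x-x')|$ over all $x'$ with $Ax'=b$. We call $w$ *regular* if

$$s\in J^n,\qquad \rho\le\eta,\qquad \tau\ge\tau_0,\qquad q(\tau)\le1.1,\qquad |v|\le\eta .$$

Let $w$ be regular. By Lemma 1, $\tilde x_j=(1+O(\rho))x_j$. Hence $\tilde x$ is feasible for P, $\mathbf 1^Tx\le2n$, and $\tilde x^Ts=O(n)$. It follows that $1/s_j=O(n)$.

Since $\mathbf 1-\tilde x$ lies in the null space of $A$, and $\tau\le2T$ by (3), we also have

$$\mathbf 1^Ts=\tilde x^Ts+\tau c^T(\mathbf 1-\tilde x)=O(nT).$$

By the choice of $\ell$, a regular point therefore lies well inside the range of Lemma 1:

$$2^{1-\ell}\le s_j\le2^{\ell-1},\qquad j=1,\dots,n .\tag6$$

Finally, $s>0$ means that $y/\tau$ is feasible for the linear dual of P. The duality gap between $\tilde x$ and $y/\tau$ is $\tilde x^Ts/\tau$. If $q(\tau)\ge1/2$, then $\tau\ge T/2$, and the gap is $O(n/T)=O(\eta\varepsilon)$. This proves the following theorem.

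**Theorem 1:** *If $w$ is regular and $q(\tau)\ge1/2$, then $\tilde x$ and $y/\tau$ are feasible for Program P and its dual, with duality gap at most $\varepsilon$. Moreover, $\|x-\tilde x\|_1=O(n\rho)$.*

## 4 The Newton Iteration

At a point $w$, let $g$ and $H$ be the gradient and Hessian of $f$. Put

$$d=-H^{-1}g=(\Delta y,\Delta\tau,\Delta v),\qquad \|h\|_H=(h^THh)^{1/2},\qquad \lambda=\|d\|_H,\qquad \varphi(\theta)=f(w+\theta d).$$

We may assume $\lambda>0$, since otherwise $w$ is the minimizer. We consider two rules for the next iterate.

*Rule U (unit step):* $w^+=w+d$.

*Rule S (search):* $w^+=w+\theta d+h$, where $\theta>0$, $|\varphi'(\theta)|\le\eta\lambda^2$ and $\|h\|_H\le\eta^2\min(1,\lambda)$.

An exact line search obeys Rule S with $h=0$. The vector $h$ will absorb the bending of the curved search. The method is as follows.

*Step 1:* Form Program Q, and let $\sigma$ solve $-\psi'(\sigma)=1$.

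*Step 2:* Start at $w_0=(-\sigma\bar y,\tau_0,\eta)$. Use Rule U in every iteration, or use Rule S in every iteration.

*Step 3:* Convert the last iterate to $x$, and to $\tilde x$ if exact feasibility is wanted.

Under Rule S, the term in $v$ must remain comparable to the term in $\tau$. When $q=q(\tau)\le1/4$, define

$$E=\frac{Kv^2}{(1-q)W(\tau)} .$$

We call $w$ *balanced* if either $q>1/4$ or $1/6\le E\le1$.

The point $w_0$ is regular and balanced. Indeed, (2) gives $\sigma\asymp1$, and $s=\sigma\mathbf 1+\tau_0c$ at $w_0$. Hence $x_j=1+O(\tau_0)$. Comparison with the feasible vector $\mathbf 1$ gives $\rho=O(\tau_0\sqrt n)=O(\eta^2)$. By (3) and the choice of $K$, we have $1/2\le E\le2/3$.

We first compute the Newton direction. Write $\Delta s=\Delta\tau\,c-A^T\Delta y$, and let $\Pi$ be the orthogonal projection onto the null space of $AD^{1/2}$.

**Lemma 3:** *At a regular point,*

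$$D^{1/2}\Delta s=D^{-1/2}(x-\tilde x)+\Delta\tau\,\Pi D^{1/2}c ,\tag7$$

$$p\,\Delta\tau/\tau=1-q+O(\eta),\qquad \rho\le\|\Delta s\|_s=O(\eta),\qquad \Delta v=-(1+O(\eta))v .\tag8$$

*Proof:* The Newton equations for (1) are

$$AD\Delta s=Ax-b,\qquad c^TD\Delta s+U''\Delta\tau=c^Tx-U'-\kappa,\qquad \Delta v=e^{-v}-1 .$$

The first equation says that the component of $D^{1/2}\Delta s$ in the row space of $AD^{1/2}$ is $D^{-1/2}(x-\tilde x)$. The definition of $\Delta s$ gives the orthogonal component. This proves (7), and also $\rho\le\|\Delta s\|_s$.

Substituting (7) in the second equation gives

$$\big(U''+|\Pi D^{1/2}c|^2\big)\Delta\tau=-U'-\kappa+c^T\tilde x=-U'\cdot\big(1-q+O(1/p)\big),$$

because $|c^T\tilde x|\le n=\kappa/p$. The vector $\tau\Pi D^{1/2}c=\Pi D^{1/2}s$ has norm $O(\sqrt n)$. By (4), it follows that $|\Pi D^{1/2}c|^2=O(\eta^4)U''$. Lemma 2 now gives the estimate for $\Delta\tau$.

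The last term of (7) then has norm $O(\sqrt n/p)=O(\eta^2)$, so $\|\Delta s\|_s=O(\eta)$. The estimate for $\Delta v$ follows from $|v|\le\eta$. □

Consider a point $w+\theta d+h$ with $0\le\theta\le2$ and $\|h\|_H\le\eta^2$. By (4), the changes $h_s,h_\tau,h_v$ that $h$ causes in $s,\tau,v$ satisfy

$$\|h_s\|_s\le\eta^2,\qquad p|h_\tau|/\tau=O(\eta^2),\qquad \sqrt K\,|h_v|=O(\eta^2).\tag9$$

Thus each $s_j$ changes by a factor $1+O(\eta)$, and $\tau$ changes by a factor $1+O(1/p)$. By (3) and (6), Lemmas 1 and 2 apply at all such points. In particular, the Hessian there is within a constant factor of $H$.

We next describe $f$ along the Newton line. Let

$$F_q(\theta)=\int_0^\theta e^{-t(1-q)}dt-1 .$$

For $q\ne1$ this equals $(q-e^{-\theta(1-q)})/(1-q)$. Its zero is $\theta_q=(\ln q)/(q-1)$, with $\theta_1=1$.

**Lemma 4:** *Let $w$ be regular, let $\lambda_\tau^2=U''(\tau)\Delta\tau^2$, and let $0\le\theta\le2$. Then*

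$$\varphi'(\theta)=\lambda_\tau^2F_q(\theta)+(\lambda^2-\lambda_\tau^2)(\theta-1)+O(\eta\lambda^2).\tag{10}$$

*If $w$ is also balanced, then $\varphi'(1.95)\ge\lambda^2/200$. If in addition $q\le1/4$, then*

$$\frac{\varphi'(\theta)}{(1-q)W}=E(\theta-1)-e^{-\theta(1-q)}+q+O(\eta),\qquad \frac{\lambda^2}{(1-q)W}=1-q+E+O(\eta).\tag{11}$$

*Proof:* We have $\varphi'(0)=-\lambda^2$ and

$$\lambda^2=\varphi''(0)=\|\Delta s\|_s^2+\lambda_\tau^2+Ke^v\Delta v^2 .$$

In $\varphi''(\theta)$, the first and third terms are multiplied by $1+O(\eta)$. By Lemma 2 and (8), the second is multiplied by $(1+O(\eta))e^{-\theta(1-q)}$. Integration gives (10).

Suppose $w$ is balanced and $q\le1/4$. By (4) and (8), the three terms, divided by $(1-q)W$, are $O(\eta)$, $1-q+O(\eta)$ and $E+O(\eta)$. This gives (11). Convexity of the exponential gives

$$e^{-1.95(1-q)}-q\le e^{-1.95}<0.143,$$

whereas $0.95E>0.158$. Since $1-q+E\le2$, the bound on $\varphi'(1.95)$ follows.

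If $q>1/4$, the bound follows from (10), because $F_q(1.95)\ge F_{1/4}(1.95)>0.02$. □

## 5 Convergence Properties

The following lemma is the main step. It shows in particular that a search restores the balance that keeps the next search short. A superscript $+$ marks a quantity evaluated at $w^+$.

**Lemma 5:** *Let $w$ be regular. Under Rule S, assume also that $w$ is balanced. Then $w^+$ is regular, and under Rule S it is balanced. Moreover,*

$$\ln q+1-q-O(\eta)\ \le\ \ln q^+\ \le\ O(\eta).\tag{12}$$

*Proof:* We treat Rule U as the case $\theta=1$, $h=0$.

*(i) The step-length.* Under Rule S, Lemma 4 and the convexity of $\varphi$ give $\theta<1.95$. By (10), $\varphi'/\lambda^2$ is a convex combination of $F_q(\theta)$ and $\theta-1$, up to $O(\eta)$. Both functions have slope at least $e^{-2}$ on $[0,2]$. Hence $\theta$ is within $O(\eta)$ of the interval with endpoints $1$ and $\theta_q$. Since $\theta_q\ge\theta_{1.1}>0.95$, we have $|1-\theta|\le0.95$ under either rule.

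*(ii) The variable $\tau$.* Lemma 2, (8) and (9) give

$$\ln q^+=\ln q+\theta(1-q)+O(\eta).\tag{13}$$

The affine function $\ln q+\theta(1-q)$ vanishes at $\theta=\theta_q$. At $\theta=1$ it equals $\ln q+1-q\le0$. Together with (i), this proves (12), and so $q^+\le1.1$.

On $[1/2,1.1]$ we have $q-1-\ln q\le|\ln q|/3$. Therefore

$$\ln q^+\ge\ln q+0.4\quad\text{if }q\le\tfrac12,\qquad\quad |\ln q^+|\le\tfrac13|\ln q|+O(\eta)\quad\text{if }q\ge\tfrac12 .\tag{14}$$

In both cases $q^+\ge\min(q,1/2)$. Hence $\tau^+\ge\tau_0$.

*(iii) The quantities $\rho$ and $v$.* We already know that $s^+\in J^n$. The vector $x'=\tilde x-\theta\Delta\tau D^{1/2}\Pi D^{1/2}c$ satisfies $Ax'=b$. By (7),

$$x-\theta D\Delta s-x'=(1-\theta)(x-\tilde x).$$

Lemma 1, (8) and (9) therefore give

$$\rho^+\le(1+O(\eta))\big(0.95\rho+O(\eta^2)\big)\le\eta .$$

Similarly, $v^+=(1-\theta+O(\eta))v+h_v$, so $|v^+|\le0.95\eta+O(\eta^2)\le\eta$. Thus $w^+$ is regular.

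*(iv) Balance.* Assume Rule S and $q^+\le1/4$. Since $qe^{1-q}>0.26$ on $[0.11,1.1]$, inequality (12) forces $q<0.11$. So (11) applies. For these $q$ we have $e^{-1.2(1-q)}-q>0.23$, whereas $0.2E\le0.2$. Hence $\varphi'(1.2)<-\eta\lambda^2$, and

$$1.2<\theta<1.95 .$$

Rule S, (11) and (13) give

$$E(\theta-1)e^{\theta(1-q)}=1-qe^{\theta(1-q)}+O(\eta)=1-q^++O(\eta).$$

Since $Kv^2\ge W/8\ge1$, estimate (9) gives $K(v^+)^2=(1+O(\eta))(\theta-1)^2Kv^2$. By (13), $W^+=(1+O(\eta))e^{-\theta(1-q)}W$. Consequently,

$$E^+=(1+O(\eta))\,\frac{(1-q)\,E\,(\theta-1)^2e^{\theta(1-q)}}{1-q^+}=(1-q)(\theta-1)+O(\eta).$$

The leading term lies between $0.178$ and $0.95$. Hence $1/6\le E^+\le1$. □

**Theorem 2:** *Let Program P satisfy the Normal Form Assumption. Minimize the entropic dual (1) of Program Q from $w_0$, using Rule U throughout or Rule S throughout. Then there is $k_0=O(\sqrt n\ln(n/\varepsilon))$ such that*

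$$\lambda(w_k)\le2^{k_0-k}\,\eta\varepsilon/n\qquad\text{for all }k\ge k_0 .$$

*At each such iterate, $\tilde x$ and $y/\tau$ are feasible for P and its dual, their duality gap is at most $\varepsilon$, and $\|x-\tilde x\|_1\le\varepsilon$.*

*Proof:* By induction, Lemma 5 applies at every iterate. Initially $\ln q=-p\ln(pT)+O(1)$. By (14), after $O(p\ln(pT))$ iterations we have $q\ge1/2$. After $O(1)$ more, $q=1+O(\eta)$ holds permanently.

From then on, $p\Delta\tau/\tau=O(\eta)$ by (8), and $\theta=1+O(\eta)$ by part (i) of the preceding proof. The Hessian on the segment from $w$ to $w^+$ is therefore $(1+O(\eta))H$ in the semidefinite order. Let $\bar H$ be its average over the segment. Then

$$g^+=-Hd+\bar H(\theta d+h),$$

which gives $\lambda^+=O(\eta)\lambda\le\lambda/2$.

When this phase begins, $\lambda^2=O(nT+K)$, and $\ln K=O(p\ln(pT))$. Another $O(p\ln(pT))$ iterations thus give $\lambda\le\eta\varepsilon/n$. Since $p\ln(pT)=O(\sqrt n\ln(n/\varepsilon))$, the first assertion follows. The others follow from Theorem 1, because $\rho\le\|\Delta s\|_s\le\lambda$. □

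We turn to the CS-LPE algorithm [13]. It has positive parameters $\alpha_k,\beta_k$ and tolerances $\zeta,\delta,\gamma$, and it stops when $|g|\le\zeta$. If $(\det H)^2>\delta$ and $\lambda^2/(|d||g|^2)>\gamma$, it moves to a global minimizer of $f$ on the curve

$$w+t\beta_k\frac{|g|^2}{\lambda^2}\,d-\frac{t^2}2\alpha_k|g|\,g,\qquad t>0 .$$

Otherwise it takes a steepest descent step.

Let $\Gamma\ge1$ bound the diameter of the level set $\{f\le f(w_0)\}$. Let it also bound $\|H\|$, $\|H^{-1}\|$ and $\lambda$ at all regular points. The size of $\Gamma$ is estimated in Section 6.

**Theorem 3:** *Under the Normal Form Assumption, apply CS-LPE to (1) from $w_0$, with*

$$\alpha_k/\beta_k^2\le\eta^3\Gamma^{-4},\qquad \delta<\Gamma^{-2(m+2)},\qquad \gamma<\Gamma^{-3},\qquad 0<\zeta\le\eta\varepsilon/(n\Gamma).$$

*Then every step obeys Rule S, so Theorem 2 applies to the iterates. The algorithm stops after $O(\sqrt n\ln(n/\varepsilon)+\ln(1/\zeta))$ iterations. Its final iterate has the feasibility and accuracy stated in Theorem 2.*

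*Proof:* Suppose inductively that $w$ is regular, balanced and in the level set. We have $|g|^2\le\Gamma\lambda^2$ and $|d|^2\le\Gamma\lambda^2\le\Gamma^3$, so both tests are passed.

Put $\chi=\alpha_k/\beta_k^2$ and $\theta=t\beta_k|g|^2/\lambda^2$. The curve becomes

$$w+\theta d+\theta^2h_0,\qquad h_0=-\frac{\chi\lambda^4}{2|g|^3}\,g .$$

Since $\lambda^2=-g^Td\le|g||d|$, we have $|h_0|\le\chi|d|^2/2$ and $d^Th_0\ge0$.

Let $\Phi(\theta)$ be the value of $f$ on the curve. The curve point is at distance at least $\theta|d|$ from $w$, and $\Phi'(0)<0$. Hence $\Phi$ has a global minimizer $\theta_*>0$, and $\theta_*|d|\le\Gamma$. The bound on $\chi$ now gives

$$\|h_0\|_H\le\eta^3\min(1,\lambda),\qquad \theta_*\|h_0\|_H\le\eta^3\lambda .$$

At the points considered in (9), the Hessian is $O(1)H$, so the gradient has $H^{-1}$-norm $O(\lambda)$. Thus, on $[0,2]$,

$$\Phi=\varphi+O(\eta^3\lambda^2),\qquad \Phi'=\varphi'+O(\eta^3\lambda^2).\tag{15}$$

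Suppose $\theta_*\ge2$. The gradient inequality at $w+1.95d$, together with Lemma 4, gives

$$\Phi(\theta_*)\ge\varphi(1.95)+(\theta_*-1.95)\frac{\lambda^2}{200}-O(\eta^3\theta_*\lambda^2).$$

Since $\theta_*-1.95\ge\theta_*/40$, this exceeds $\Phi(1.95)$ by (15), a contradiction.

Hence $\theta_*<2$ and $\Phi'(\theta_*)=0$. By (15), Rule S holds with $h=\theta_*^2h_0$. Lemma 5 completes the induction.

The iteration count follows from Theorem 2 and $|g|\le\Gamma^{1/2}\lambda$. At termination, $\lambda\le\Gamma^{1/2}\zeta\le\eta\varepsilon/n$. This forces $q>1/2$, since otherwise (4) and (8) would give $\lambda^2\ge\lambda_\tau^2>1$. Theorem 1 now applies. □

## 6 Implementation Issues

1\. *Standard form programs.* Suppose only that $A$ has full row-rank, $c\ne0$, and P has an optimal solution $x^*$ with $\mathbf 1^Tx^*\le M$ for a known $M>0$. We use a standard artificial variable, as in [7]. Put $b'=(n/M)b$ and $\varepsilon_1=\varepsilon/(5n)$. Over nonnegative $x'\in R^n$, $x'_{n+1}$ and $x'_{n+2}$, minimize $\varepsilon_1c^Tx'/\|c\|_\infty+x'_{n+2}$ subject to

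$$Ax'+(b'-A\mathbf 1)x'_{n+2}=b',\qquad \mathbf 1^Tx'+x'_{n+1}+x'_{n+2}=n+2 .$$

This program is in normal form. Solve it to accuracy $\varepsilon\varepsilon_1$, and compare the result with the feasible point that has $x'=(n/M)x^*$ and $x'_{n+2}=0$. The comparison gives $x'_{n+2}\le(2n+3)\varepsilon_1\le\varepsilon$. It also shows that $\bar x=(M/n)x'\ge0$ satisfies

$$c^T\bar x\le c^Tx^*+\varepsilon M\|c\|_\infty/n,\qquad |A\bar x-b|\le\varepsilon\,|b-(M/n)A\mathbf 1| .$$

The iteration bound is still $O(\sqrt n\ln(n/\varepsilon))$, and no feasible point of P has to be known.

2\. *Work per iteration.* The copies of a column are summed before any matrix is formed. The Hessian is $ADA^T$ with two more rows and columns. Each evaluation of $f$ or $D$ takes $O(n\ln(n/\varepsilon))$ exponentials.

3\. *Backtracking.* At a regular point, $F_q(\theta)\le e^{0.1}\theta-1$ on $[0,1]$. Integrating (10) gives $\varphi(1)\le\varphi(0)-0.4\lambda^2$. Backtracking from the unit step, with an Armijo constant at most $0.4$, therefore coincides with Rule U.

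4\. *Size of the numbers.* By Lemmas 1 and 2, the second derivatives of the terms of (5) lie between $e^{\pm O(p\ln(pT))}$ at regular points. The first derivatives and $f(w_0)$ obey the same upper bound. Using (5) for the level set, and passing from $(s,\tau,v)$ to $w$, we may take

$$\ln\Gamma=O\Big(\sqrt n\ln(n/\varepsilon)+\ln\big(2+\|A\|+\|(AA^T)^{-1}\|\big)\Big).$$

Thus $K$ and the thresholds in Theorem 3 have logarithms of polynomial size. They exceed the range of ordinary floating point numbers, and our analysis assumes exact arithmetic.

5\. *The choice $\alpha_k=\beta_k=1$.* Multiplying all equations of Program Q by $\Lambda$ has the same effect on the search curve as dividing $\alpha_k/\beta_k^2$ by $\Lambda$. The values used in the experiments of [13] are therefore covered by taking $\Lambda\ge\eta^{-3}\Gamma^4$ and rescaling the tolerances accordingly.

## 7 Semidefinite Programs

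Consider minimizing $\operatorname{tr}(CX)$ over real symmetric $n\times n$ matrices $X\succeq0$, subject to $\operatorname{tr}(A_iX)=b_i$ for $i=1,\dots,m$. We say that this program is in normal form if:

- the symmetric matrices $A_i$ are linearly independent;
- $X=I$ is feasible;
- $\sum_i\bar y_iA_i=I$ for a known $\bar y$;
- $C$ is symmetric with spectral norm at most 1.

Form Program Q with $X=\sum_k2^k\Xi^k$ and $\Xi^k\succeq0$. Perturb each block by the von Neumann term $\operatorname{tr}(\Xi^k\ln\Xi^k)$, as in [6]. The dual is (1) with $\sum_j\psi(s_j)$ replaced by $\operatorname{tr}\psi(S)$, where $S=\tau C-\sum_iy_iA_i$. The conversion is $X=-\psi'(S)$.

**Theorem 4:** *Theorem 2 holds for semidefinite programs in normal form, with the trace norm in place of $\|\cdot\|_1$.*

*Proof:* Let $D$ be the Hessian of $\operatorname{tr}\psi(S)$. Read "$s\in J^n$" as saying that the eigenvalues $s_i$ of $S$ lie in $J$. In an eigenbasis of $S$, the Daleckii–Krein formulas [3] give the second and third derivatives in a symmetric direction $Z$ as

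$$\sum_{i,j}\psi'[s_i,s_j]Z_{ij}^2\qquad\text{and}\qquad 2\sum_{i,j,k}\psi'[s_i,s_j,s_k]Z_{ij}Z_{jk}Z_{ki} .$$

The brackets denote divided differences, which are integrals of $\psi''$ and $\psi'''$ against positive weights. Using (2) to compare $\psi'$ with $-1/t$, we obtain

$$\psi'[s_i,s_j]\asymp\frac1{s_is_j},\qquad |\psi'[s_i,s_j,s_k]|=O\Big(\frac1{s_is_js_k}\Big).$$

Put $Y=S^{-1/2}ZS^{-1/2}$. Then $\|Z\|_S\asymp\|Y\|_F$. Since $\sum|Y_{ij}Y_{jk}Y_{ki}|\le\|Y\|_F^3$, the third derivative is $O(\|Z\|_S^3)$. Polarization and integration along a segment give the estimates of Lemma 1 for the change of $D$ and of $X$. Also $\|S\|_S^2=O(n)$, and $X\asymp S^{-1}$ in the semidefinite order.

At a regular point, $\|S^{1/2}(X-\tilde X)S^{1/2}\|_F=O(\rho)$. Hence $\tilde X=(1+O(\rho))X$ in the semidefinite order. The argument of Section 3 now applies with traces in place of sums. It gives (6) for the eigenvalues, and it gives Theorem 1.

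At $w_0$ we have $S=\sigma I+\tau_0C$, so again $\rho=O(\tau_0\sqrt n)$. A change with $\|Z\|_S=O(\eta)$ multiplies each eigenvalue by $1+O(\eta)$. Lemmas 3–5 and Theorem 2 use no other property of the first term of (1). □

## 8 Concluding Remarks

We have shown that a single unconstrained minimization of an entropic dual can solve a linear program in normal form to accuracy $\varepsilon$ in $O(\sqrt n\ln(n/\varepsilon))$ iterations. The barrier, the parameter schedule and the step-length control of a short-step method can all be built into the linear program, at the cost of two equations and a logarithmic number of copies of each column.

The construction also inherits the weakness of short-step methods. By (13), $\ln q$ grows by at most a constant in each iteration, so reaching the minimizer takes order $\sqrt n\ln(n/\varepsilon)$ iterations even on easy instances. We do not know whether a fixed entropic dual can combine this worst-case bound with long steps, or whether a polynomial bound can hold from every starting point.
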